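# Regret Matching Bounds by Averaging First

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the bounds of Marks, Greenwald and Gondek for polynomial and exponential regret matching, which imply that observed internal regret is sublinear in expectation. We average the potential over the agent's random actions before estimating it. The average is monotone along each step, and this turns each regret bound into a first-order inequality in one variable. The proof keeps the original constants, covers observed and expected regret together, and also yields tail bounds.

## 1 Introduction

An agent's regret measures how much more it would have earned had its actions been rewritten by a fixed rule. Marks, Greenwald and Gondek (2004), henceforth MGG, bound the regret of the actions that a regret matching algorithm actually draws. Their main result (Corollaries 8 and 9) is that, with $n$ actions and $m$ rules, the polynomial and exponential algorithms satisfy

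$$\mathbb E[R^T]\le\sqrt{(p-1)nT}\qquad\text{and}\qquad \mathbb E[R^T]\le\frac{\ln m}{\eta}+\frac{\eta T}{2},$$

respectively. The first bound is for internal and external regret, and comes from a finer bound in terms of the individual rounds.

MGG adapt the potential theorem of Cesa-Bianchi and Lugosi (2003). The simplest later proof we know is that of Greenwald, Li and Marks (2006); see also the account in D'Orazio, Morrill and Wright (2019). It establishes smoothness inequalities for the composite functions $\|u^+\|_p^2$ and $\frac1\eta\ln\sum_i e^{\eta u_i}$, rescales the algorithm's weights to match their gradients, and applies a stochastic theorem of Gordon (2005).

Our proof needs none of these three steps. On a single outcome the potential may rise or fall during a round, so an outcome-by-outcome estimate must handle steps in every direction. The *mean* potential starts each round with zero slope and can only rise. After this observation, the polynomial bound takes one use of Hölder's inequality, and the exponential bound takes only $z^2\le1$.

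The closest argument we know is Rio's (2009) proof of a moment inequality for martingales. He also applies Hölder's inequality to an averaged $p$th power along a segment, and then concludes with a Gronwall-type argument (see Pleis and Rößler, 2020). Here monotonicity replaces that last step. The Hölder estimate also appears in Cesa-Bianchi and Lugosi (2003), and our inequality (6) is a form of the known smoothness of $L^p$ (Ball, Carlen and Lieb, 1994). We assume none of these results.

Section 2 fixes notation. Sections 3.1–3.3 contain the whole proof of the two bounds. Section 3.4 proves MGG's bound for a general composite potential, which our proof bypasses; there we use the known argument and claim no simplification. Section 3.5 matches our statements with theirs and corrects two of the latter. Section 4 deduces the no-regret property.

## 2 Transformations and Regret

### 2.1 The Model

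Identify the $n$ actions with the unit row vectors $e_1,\dots,e_n$. In round $t=1,2,\dots$ the history $a^1,\dots,a^{t-1}$ determines a mixed strategy $q^t$ and a reward vector $r^t\in[0,1]^n$. The agent draws $a^t$ from $q^t$ and then sees $r^t$. A reward sequence fixed in advance is a special case. There are finitely many histories of each length, so expectations are finite sums and can be differentiated term by term.

### 2.2 Transformations

Let $\Phi$ be a set of $m$ row-stochastic $n\times n$ matrices. *External* regret uses the set $\Phi_{ext}$ of constant maps on actions. *Internal* regret uses the set $\Phi_{in}$ of maps $i\to j$, which send action $i$ to $j$ and fix the others. Following Greenwald, Li and Marks, put

$$\mu=\max_i\,\bigl|\{\phi\in\Phi: e_i\phi\ne e_i\}\bigr|.$$

Both $\Phi_{ext}$ and $\Phi_{in}$ have $\mu=n-1$.

### 2.3 Regret

The regret vector $\rho(r,x)\in\mathbb R^m$ of a strategy $x$ has entries $\rho_\phi(r,x)=r\cdot(x\phi-x)$. For $p\ge1$,

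$$|\rho_\phi(r,x)|\le1,\qquad \|\rho(r,x)\|_p\le\mu^{1/p}.\tag{1}$$

The second inequality holds for pure $x$ because at most $\mu$ entries are nonzero. It extends to mixed $x$ by convexity.

In the *observed* case let $x^t=a^t$, and in the *expected* case let $x^t=q^t$. In either case write

$$z^t=\rho(r^t,x^t),\qquad Z^T=\sum_{t=1}^T z^t,\qquad R^T=\max_{\phi\in\Phi}Z^T_\phi .$$

## 3 Regret Matching

### 3.1 The Algorithms

Given a nondecreasing differentiable function $\psi:\mathbb R\to[0,\infty)$, define the potential $\Psi(u)=\sum_\phi\psi(u_\phi)$.

**Definition 1** *A* regret matching algorithm *for $\psi$ forms the weights $Y=\nabla\Psi(Z^{t-1})$ and plays any distribution $q^t$ with*

$$\sum_\phi Y_\phi\,(q^t\phi-q^t)=0.\tag{2}$$

If $Y=0$, every distribution qualifies. Otherwise (2) asks for a stationary distribution of the stochastic matrix $\sum_\phi Y_\phi\phi/\sum_\phi Y_\phi$, and every finite Markov chain has one.

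We use only one property of these algorithms. It is due to Greenwald and Jafari (2003), and in this generality to MGG.

**Lemma 2 (Orthogonality)** *Given the history before round $t$, the quantity $\nabla\Psi(Z^{t-1})\cdot z^t$ has mean zero.*

**Proof**

The history fixes $Y$ and $r^t$, and $x^t$ has mean $q^t$. So the mean in question is the dot product of $r^t$ with the left side of (2). ∎

In the expected case this quantity is zero on every history. All statements and proofs in Sections 3.2–3.4 then hold on each history separately, with $\mathbb E$ deleted.

### 3.2 A Bound for One Round

Fix a round $t$, and consider the mean potential along its step:

$$h(s)=\mathbb E\sum_\phi\psi\bigl(Z^{t-1}_\phi+s\,z^t_\phi\bigr),\qquad 0\le s\le1 .$$

Thus $h(0)=\mathbb E\,\Psi(Z^{t-1})$ and $h(1)=\mathbb E\,\Psi(Z^t)$.

**Theorem 3 (One-Round Bound)** *Let $\psi$ be convex and twice continuously differentiable. Then $h$ is nondecreasing. If also $h''\le Kh^\alpha$ for constants $K\ge0$ and $\alpha>0$, then*

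$$h'(s)\le K\,s\,h(s)^\alpha .\tag{3}$$

**Proof**

The function $h$ is convex, and $h'(0)=0$ by Lemma 2. Hence $h$ is nondecreasing, and

$$h'(s)=\int_0^s h''\le K\int_0^s h^\alpha\le K\,s\,h(s)^\alpha .\qquad ∎$$

### 3.3 The Polynomial and Exponential Algorithms

Write $u^+=\max\{u,0\}$.

**Corollary 4 (Polynomial Weights)** *Let $\psi(u)=(u^+)^p$ with $p>2$, and put $c_t=(\mathbb E\|z^t\|_p^p)^{1/p}$. Then*

$$\mathbb E[R^T]\le\bigl(\mathbb E\,\Psi(Z^T)\bigr)^{1/p}\le\sqrt{(p-1)\sum_{t=1}^Tc_t^2}\le\mu^{1/p}\sqrt{(p-1)T}.\tag{4}$$

*For $\Phi_{in}$ and $\Phi_{ext}$ this is at most $\sqrt{(p-1)nT}$.*

**Proof**

Apply Hölder's inequality, with exponents $p/(p-2)$ and $p/2$, to the finite weighted sum $\mathbb E\sum_\phi$:

$$h''(s)=p(p-1)\,\mathbb E\sum_\phi\bigl((Z^{t-1}_\phi+sz^t_\phi)^+\bigr)^{p-2}(z^t_\phi)^2\le p(p-1)\,c_t^2\,h(s)^{1-2/p}.\tag{5}$$

By (3), $(h^{2/p})'\le2(p-1)c_t^2\,s$ wherever $h>0$. Since $h$ can vanish only on an initial interval, integration gives

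$$h(1)^{2/p}-h(0)^{2/p}\le(p-1)c_t^2.\tag{6}$$

Summing over $t$, with $\Psi(0)=0$, gives the middle inequality of (4). The first follows from $\psi(R^T)\le\Psi(Z^T)$ and Jensen's inequality, and the last from (1). ∎

**Corollary 5 (Exponential Weights)** *Let $\psi(u)=e^{\eta u}$ with $\eta>0$. Then*

$$\mathbb E[R^T]\le\frac1\eta\ln\mathbb E\,\Psi(Z^T)\le\frac{\ln m}{\eta}+\frac{\eta T}{2}.\tag{7}$$

**Proof**

Since $(z^t_\phi)^2\le1$, we have $h''\le\eta^2h$. By (3), $(\ln h)'\le\eta^2s$, so $\ln h(1)-\ln h(0)\le\eta^2/2$. Summing over $t$, with $\Psi(0)=m$, gives the second inequality. The first again follows from $\psi(R^T)\le\Psi(Z^T)$ and Jensen's inequality. ∎

This completes the proof of the two bounds.

### 3.4 General Potentials

MGG derive their corollaries from a bound on a composite $g\circ\Psi$ (their Proposition 7). We include it for completeness. The computation is that of Cesa-Bianchi and Lugosi, written in one variable.

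**Proposition 6** *Let $\psi$ be twice differentiable, and let $g$ be nondecreasing, concave and twice differentiable. Suppose that*

$$g'(\Psi(u))\sum_\phi\psi''(u_\phi)(z^t_\phi)^2\le2C(t)$$

*for all $u$ and $t$, where $C(t)$ may depend on $a^1,\dots,a^t$. Then a regret matching algorithm for $\psi$ satisfies*

$$\mathbb E\,g(\Psi(Z^T))\le g(\Psi(0))+\sum_{t=1}^T\mathbb E\,C(t).$$

**Proof**

For $k(s)=\Psi(Z^{t-1}+sz^t)$ we have $(g\circ k)''=g''(k)(k')^2+g'(k)k''\le2C(t)$. By Taylor's theorem,

$$g(\Psi(Z^t))\le g(\Psi(Z^{t-1}))+g'(\Psi(Z^{t-1}))\,\nabla\Psi(Z^{t-1})\cdot z^t+C(t).\tag{8}$$

The middle term on the right has mean zero by Lemma 2. Take expectations and sum over $t$. ∎

### 3.5 Comparison with the Original Statements

We count $T$ rounds starting from $1$. Corollary 4 contains MGG's bounds (72), (73) and (75). Corollary 5 contains their (76) and (77), and Proposition 6 contains their (65) and (66). Two of their other statements need correction.

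*Their bound (74).* This bound concerns the observed algorithm. It is printed with $q^t$ on both sides, although its proof concerns $a^t$, and the printed form is false.

To see this, take $\Phi_{in}$, an even $n\ge4$, $T=n/2$ and $r^t=e_1$. Let $q^t$ be uniform on action $1$ together with the actions not yet drawn. The only maps with positive weight are $i\to1$ with $i\ne1$ already drawn, so (2) holds. Some $i\neq1$ is never drawn, so the sequence $q^t$ has regret at least $T/n=1/2$. But $\rho(r^t,q^t)$ has fewer than $2n$ nonzero entries, each of magnitude at most $2/n$. The printed bound is therefore $O(n^{1/p-1/2})$, which tends to zero.

With $a^t$ restored, their Proposition 7 gives $\mathbb E[R^T]^2\le(p-1)\sum_tb_t^2$ for nonrandom bounds $b_t\ge\|z^t\|_p$, whenever $\mathbb E[R^T]\ge0$. This follows from (4), since $c_t\le b_t$. One may also read (74) with $\mathbb E\|z^t\|_p^2$ in place of $b_t^2$. For that version, take $g(y)=(y+\varepsilon)^{2/p}$ in Proposition 6. Hölder's inequality allows $C(t)=(p-1)\|z^t\|_p^2$; let $\varepsilon\to0$ and apply Jensen's inequality.

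*Their Theorem 6.* This theorem allows arbitrary random increments with a drift bound $B(t)$. Inequality (8) holds for arbitrary increments, so it gives their conclusion

$$\mathbb E\,g(\Psi(Z^T))-g(\Psi(0))\le\sum_{t=1}^T\bigl(B(t)+C(t)\bigr)$$

whenever $g'(\Psi(Z^{t-1}))\,\nabla\Psi(Z^{t-1})\cdot\mathbb E[z^t\mid Z^{t-1}]\le B(t)$. Their hypothesis omits the factor $g'$. The omission is harmless for $B=0$, the only case they use. In general the factor is needed: with $m=1$, $\psi(u)=u^2$, $g(y)=2y$ and $z^1=z^2=1$, the printed statement gives $8\le6$.

## 4 No Regret

### 4.1 In Expectation

**Definition 7** *An algorithm has* no observed $\Phi$-regret in expectation *if its observed regret satisfies $\limsup_{T\to\infty}\mathbb E[R^T]/T\le0$ for every choice of rewards.*

As in MGG, we tune the exponential algorithm by doubling. Assume $m\ge2$. For $k=0,1,\dots$, restart the algorithm at round $2^k$ with $\eta=\sqrt{2^{1-k}\ln m}$.

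**Theorem 8** *Observed polynomial regret matching and restarted observed exponential regret matching have no observed $\Phi$-regret in expectation. In particular, this holds for internal regret.*

**Proof**

The polynomial case is (4). For the exponential case, apply (7) conditionally on the history before round $2^k$. Any initial part of the epoch beginning there has mean regret at most $\sqrt{2^{k+1}\ln m}$. A maximum of sums is at most the sum of the maxima, so

$$\mathbb E[R^T]\le\sum_{k:\,2^k\le T}\sqrt{2^{k+1}\ln m}\le(2+\sqrt2)(\sqrt{2T}-1)\sqrt{\ln m}.\qquad ∎$$

### 4.2 With High Probability

MGG close by asking for tail bounds on observed regret. Such bounds are now commonly obtained by adding a martingale concentration argument (Cesa-Bianchi and Lugosi, 2006). Here none is needed, because (4) and (7) control the mean of $\Psi$ itself.

**Corollary 9** *Fix $T$ and $0<\delta<1$. The algorithms of Corollaries 4 and 5 satisfy, respectively,*

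$$R^T\le(\mu/\delta)^{1/p}\sqrt{(p-1)T}\qquad\text{and}\qquad R^T\le\frac{\ln(m/\delta)}{\eta}+\frac{\eta T}{2},$$

*each with probability at least $1-\delta$.*

**Proof**

By Markov's inequality, $\psi(R^T)\le\Psi(Z^T)\le\mathbb E\,\Psi(Z^T)/\delta$ with probability at least $1-\delta$. Substitute (4) or (7). ∎

## 5 Conclusion

Both of MGG's regret bounds follow from the monotonicity of the mean potential within a round. Earlier proofs were already fairly short, and the saving here is in what must be proved. The two bounds require no stochastic potential theorem, no rescaling of weights, and no second derivative of a norm or a logarithm. The same argument bounds the $p$th moment of the positive part of observed regret, or its exponential moment, with no loss in the constants.
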